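# Optimal Removal Resistance for Latent-based Watermarking under Adaptive Detector Access

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent-based watermark replaces the Gaussian starting point of a diffusion model by a pseudorandom point of $\mathbb R^d$. Lee, Fang, Wang and Chang proposed a secret rotation to make every removal attack as weak as whitenoise. Later work extended the defense to attackers who query the detector, for distortions below $\sqrt{2/3}\,\sqrt d$. We determine the exact limit of such defenses. For all constants $\rho<1$ and $R<\log_2(1/\rho)$, we construct an undetectable watermark with a payload of $Rd$ bits that no efficient attacker can remove with distortion $\rho\sqrt d$, even with adaptive access to the sampler and the detector. A matching attack shows that both bounds are optimal. The scheme assumes subexponential LPN, and its running time is linear in $d$, up to a fixed polynomial in the security parameter. Under the permuted codes conjecture, a variant with a short payload attains every $\rho<1$ against unbounded attackers who hold the secret key.

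## 1 Introduction

A latent diffusion model (LDM) generates an image from a starting point $s\sim\mathcal N(0,I_d)$, and inversion recovers an approximation of $s$ from the image. Gunn, Zhao and Song [5] watermark the model by taking the signs of $s$ from a pseudorandom error-correcting code (PRC) [4]. The resulting images are indistinguishable from unwatermarked ones.

Lee, Fang, Wang and Chang [1] showed that this watermark is cheap to remove by flipping the smallest coordinates. As a defense, they rotate $s$ by a secret orthonormal matrix. Their main theorem asserts that, for a "well-behaved" detector, an efficient attacker who sees watermarked samples then has no advantage over whitenoise. They ask whether one can handle attackers who learn detector outputs, and whether the $d^2$ cost of the rotation can be avoided.

Lee and Chang studied the first question. They showed that detector queries reveal the rotation [2], and gave a scheme that withstands adaptive queries [3]. That construction is stated for angular distortion below $\min(\pi\tau,\arccos(1/\sqrt3))$, where $\tau$ is the error tolerance of the PRC. In $\ell_2$ terms its radius is below $\sqrt{2/3}\,\sqrt d$, however good the PRC is. It also retains the dense rotation.

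There is a geometric obstacle to larger radii. The average of $K$ watermarked points lies at distance about $\sqrt{(1-1/K)d}$ from each of them, and the bound above is the case $K=3$. As the radius approaches $\sqrt d$, the detector must untangle arbitrarily many watermarks in one input.

We do this with a short *header* that carries a seed. The header consists of small blocks. Each block is watermarked under one of many independent keys, and the choice of key encodes a symbol of a Reed–Solomon codeword. No input is accepted by many of these keys, so list recovery finds the seeds of all nearby watermarked points. Each seed determines a one-time code for the remaining coordinates, which carry the payload.

### Contributions

1. We construct a scheme that is indistinguishable, under adaptive queries, from an ideal one. The ideal scheme issues fresh Gaussian points and reports exactly the messages of the issued points within distance $\rho\sqrt d$ of a query. This holds for every $\rho<1$ and every rate $R<\log_2(1/\rho)$, with no well-behavedness assumption (Theorem 1 and Corollary 1). In particular, no attacker beats whitenoise at any budget.
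2. We show that no undetectable scheme has a larger radius or rate (Proposition 1). The same attack shows that the theorem of [1] does not hold for all budgets as stated (Proposition 2).
3. Our scheme uses no $d\times d$ matrix. For security parameter $n$, its key has $\mathrm{poly}(n)$ bits and its running time is $d\cdot\mathrm{poly}(n)$.
4. With PRCs that correct worst-case errors, we attain every $\rho<1$ against unbounded attackers who know the key (Theorem 2).

## 2 Background and Notations

### 2.1 AIGC

As in [1–3], we measure the distortion of AI-generated content (AIGC) on its starting point, so the generative model plays no further role. Norms are Euclidean, and $\mathrm{sign}(0)=1$.

All dimensions lie between $n$ and a polynomial in $n$, and $n$ is sufficiently large. Probabilistic polynomial-time (ppt) adversaries may be non-uniform. We write *w.o.p.* for "with probability $1-\mathrm{negl}(n)$".

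Reals are represented with $\mathrm{poly}(n)$ bits. As in [3], we suppress the exponentially small errors of rounding and sampling. All our estimates have constant slack, except for one final distance test, which the real and ideal detectors perform on identical inputs.

### 2.2 Pseudorandom Error Correcting Code

We only need PRCs that carry no message. Such a code has a random key $k$, a probabilistic encoder $Enc(k)\in\{\pm1\}^b$ and a deterministic decoder $Dec(k,w)\in\{0,1\}$. Polynomially many codewords are computationally indistinguishable from uniform strings, and $\max_w\Pr_k[Dec(k,w)=1]$ is negligible. For $p<1/2$, the code is

- *adaptively $p$-robust* if no ppt adversary with an encoding oracle can, except with negligible probability, output a rejected string within Hamming distance $pb$ of a codeword it received;
- *worst-case $p$-robust* if, w.o.p. over $k$ and $c\leftarrow Enc(k)$, every string within distance $pb$ of $c$ is accepted.

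The second property is the well-behavedness condition of [1] for the sign map.

**Fact 1** (Christ and Gunn [4]; Alrabiah et al. [6, Theorem 1]). *Under the subexponential LPN assumption of [6], adaptively $p$-robust PRCs exist for every constant $p<1/2$.*

The existence of a PRC implies that of pseudorandom functions (PRFs) [6].

### 2.3 Tools

**(T1)** Let $\mathbb F$ be a field of polynomial size. Given at most $M$ distinct points of $\mathbb F^2$, one can list in polynomial time all polynomials of degree at most $\kappa$ through at least $t$ of them, provided $t>\sqrt{\kappa M}$. The points may share first coordinates [9].

**(T2)** For every $\eta>0$ there is $\beta>0$ such that, for all large lengths, some binary code of rate at least $1-\eta$ corrects a $\beta$ fraction of errors, with linear-time encoding and decoding [10].

**(T3)** Hoeffding's inequality holds for sampling without replacement [11]. If a function of a uniform permutation of $[D]$ changes by at most $2$ under a transposition, then it exceeds its mean by $t$ with probability $e^{-\Omega(t^2/D)}$ [12].

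**(T4)** A ball of radius $\sqrt{ad}$ in $\mathbb R^d$ has volume at most $(2\pi ea)^{d/2}$. For independent $g,g'\sim\mathcal N(0,I_b)$ and $t\ge0$, the number of coordinates in which $g$ and $g+tg'$ differ in sign is nondecreasing in $t$, and has law $\mathrm{Bin}(b,\arctan(t)/\pi)$.

## 3 Formulation

### 3.1 LDM Watermarking

A scheme on $\mathbb R^d$ consists of a key generator and two polynomial-time algorithms.

- The probabilistic sampler $smp(k,m)$ outputs a starting point for a message $m\in\{0,1\}^\mu$.
- The deterministic detector $det(k,u)$ outputs a list of messages. An empty list means that $u$ is not watermarked.

Lists are unavoidable at radii above $\sqrt{d/2}$, since the midpoint of two watermarked points is then close to both. When $\mu=0$, we write the output of $det$ as $0$ or $1$.

The scheme is *indistinguishable* if no ppt adversary can tell $smp(k,\cdot)$ from an oracle returning fresh samples of $\mathcal N(0,I_d)$. It is *sound* if $\max_u\Pr_k[det(k,u)\ne\emptyset]$ is negligible.

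### 3.2 Threat Setting

#### 3.2.1 Removal

An $\epsilon$-adversary receives $s=smp(k,m)$. It succeeds if it outputs $u$ with $\|u-s\|\le\epsilon$ and $m\notin det(k,u)$. The $\epsilon$-*whitenoise adversary* makes no queries and adds a uniformly random vector of norm $\epsilon$.

#### 3.2.2 Known Watermark Attack

Our starting object only needs to resist the attackers of [1], who have no detector access.

**Definition 1.** A *$\rho_0$-robust base scheme* is a sound, indistinguishable scheme $\langle smp_0,det_0\rangle$ on $\mathbb R^b$ with $\mu=0$ and the following property. No ppt adversary with a sampling oracle can, except with negligible probability, output a rejected point within $\rho_0\sqrt b$ of a sample it received.

The scheme is *worst-case $\rho_0$-robust* if, w.o.p. over the key and a sample $s$, it accepts every point within $\rho_0\sqrt b$ of $s$.

#### 3.2.3 Adaptive Detector Access

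Our goal is a list version of the ideal functionalities of [3, 6].

**Definition 2.** A scheme is *$\rho$-ideal* if no ppt adversary can distinguish the oracles $(smp(k,\cdot),det(k,\cdot))$ from the following pair, which share an initially empty table.

- On a sampling query $m$, draw $s\sim\mathcal N(0,I_d)$, record $(s,m)$ and return $s$.
- On a detection query $u$, return $\{m:\ (s,m)\text{ is recorded and }\|u-s\|\le\rho\sqrt d\}$.

A $\rho$-ideal scheme is indistinguishable and sound, and it resists removal within distance $\rho\sqrt d$. It also resists forgery: an attacker cannot find an accepted point farther than $\rho\sqrt d$ from all issued points.

## 4 Proposed Attack

### 4.1 Shrinking Attack

For $0<t\le1$, the *shrinking attack* draws $g\sim\mathcal N(0,I_d)$ and outputs
$$u=(1-t^2)\,s+t\sqrt{1-t^2}\,g .$$
It makes no queries. This is the standard strategy of scaling and adding noise for Gaussian jamming channels (see [13]), and the proof below is the usual sphere-packing argument.

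**Proposition 1.** *Consider an indistinguishable scheme, a constant $\rho>0$ and the budget $\epsilon=\rho\sqrt d$.*

*(a) If the scheme is sound, the attack with $t=1$ succeeds w.o.p. when $\rho>1$, and with probability $1/2-o(1)$ when $\rho=1$.*

*(b) If $\rho<1$ and $\mu\ge Rd$ for a constant $R>\log_2(1/\rho)$, then some shrinking attack succeeds w.o.p. on a uniformly random message.*

*Proof.* (a) The output is $0$, which is rejected w.o.p. The distortion is $\|s\|$. By indistinguishability, $\Pr[\|s\|\le\rho\sqrt d]$ is negligibly close to its value for a Gaussian vector.

(b) Choose $t<\rho$ with $R>\log_2(1/t)$, and a constant $0<\eta<1$. If $s$ were Gaussian, then $u-s\sim\mathcal N(0,t^2I_d)$ and $u\sim\mathcal N(0,(1-t^2)I_d)$. By indistinguishability, therefore, w.o.p.
$$\|u-s\|\le\rho\sqrt d,\qquad \|u\|^2\le(1+\eta)(1-t^2)d,\qquad \|g\|^2\ge(1-\eta)d. \tag{1}$$
Fix the key. Given $m$ and $s$, the density of $u$ restricted to the third event in (1) is at most $(2\pi e^{1-\eta}t^2(1-t^2))^{-d/2}$. Each list $det(k,u)$ has at most $\mathrm{poly}(n)$ entries. Sum over $m$, and integrate over the ball given by the second event using (T4). This gives
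$$\Pr[(1)\text{ holds and }m\in det(k,u)]\le \mathrm{poly}(n)\,2^{-Rd}\left(\frac{(1+\eta)e^\eta}{t^2}\right)^{d/2},$$
which is $e^{-\Omega(d)}$ for small $\eta$. ∎

### 4.2 Relationship with Boundary Hiding

The *rotated sign scheme* of [1] has key $(k,O)$, where $k$ is a PRC key and $O$ is a Haar orthogonal matrix. Its sampler draws $c\leftarrow Enc(k)$ and a Gaussian vector $g$, and applies $O$ to the vector with coordinates $c_j|g_j|$. Its detector returns $Dec(k,\mathrm{sign}(O^{\top}u))$.

Lee and Chang [3] observed that an aimed perturbation tilts a latent farther than whitenoise of the same norm. We record the consequence for [1, Theorem 1].

**Proposition 2.** *Suppose the PRC has length $d$ and is worst-case $p$-robust, with $1/4<p<1/2$. Let $\epsilon=a\sqrt d$ for a constant $1<a<\tan(\pi p)$. On the rotated sign scheme, whitenoise of any norm up to $\epsilon$ fails w.o.p., while the shrinking attack with $t=1$ succeeds w.o.p.*

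*Proof.* The scheme is sound and indistinguishable, so the second claim is Proposition 1(a). For the first, fix $a<a'<\tan(\pi p)$. The vector $O^\top s$ is indistinguishable from a Gaussian vector. The rotated noise equals $\lambda g'$ for an independent Gaussian vector $g'$, with $0\le\lambda\le a'$ w.o.p. By (T4), w.o.p. at most $pd$ signs change, and then the decoder accepts. ∎

Such codes satisfy the hypotheses of [1, Theorem 1], and they exist under the assumption of Lemma 5 below. The gap in the proof there is that the rotation preserves the inner product between the perturbation and the latent. We therefore do not use that theorem. Lemma 1 proves the guarantee that we need from the rotation.

## 5 Defense: An Exact Boundary of Optimal Radius

We first obtain base schemes from PRCs and build a one-time code for the payload. We then combine them and prove the main result (Theorem 1).

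### 5.1 Base Scheme

**Lemma 1.** *If the PRC is adaptively $p$-robust, then the rotated sign scheme on $\mathbb R^b$ is a $\rho_0$-robust base scheme for every constant $\rho_0<\sin(\pi p)$.*

*Proof.* Indistinguishability is inherited from the PRC. So is soundness, by conditioning on $O$.

Let $u$ be the adversary's output. Let $E$ be the event that, for some sample $s$ with codeword $c$, we have $\|u-s\|\le\rho_0\sqrt b$ but $\mathrm{sign}(O^\top u)$ differs from $c$ in more than $pb$ places. Success outside $E$ breaks adaptive robustness, through a reduction that chooses $O$ itself. It remains to bound $\Pr[E]$.

The event $E$ can be tested without $k$, so we may replace the codewords by uniform strings. The samples are then independent Gaussian vectors, jointly independent of $O$, and $c=\mathrm{sign}(O^\top s)$. Hence $O$ is independent of $(s,u)$ for each sample $s$.

Fix constants $0<\theta<\theta'<\pi p$ with $\rho_0<\sin\theta$. W.o.p. $\rho_0\sqrt b\le\|s\|\sin\theta$. In that case $\|u-s\|\le\rho_0\sqrt b$ implies that $u\neq0$ and that $u$ makes an angle $\phi\le\theta$ with $s$.

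Fix such a pair, and write $s/\|s\|=e_1$ and $u/\|u\|=e_1\cos\phi+e_2\sin\phi$ with $e_1,e_2$ orthonormal. The pair $(O^\top e_1,O^\top e_2)$ is distributed as the Gram–Schmidt orthonormalization of independent Gaussian vectors $g,g'$. W.o.p. both have norm $(1+o(1))\sqrt b$ and $\langle g,g'\rangle=o(b)$. Then $O^\top s$ is a positive multiple of $g$, and $O^\top u$ is a positive multiple of $g+tg'$ for some $0\le t\le\tan\theta'$. Since $\theta'/\pi<p$, (T4) shows that w.o.p. they differ in at most $pb$ signs. A union bound over the samples finishes the proof. ∎

### 5.2 One-time Payload Code

The next lemma is unconditional. Its encoder and decoder share random coins $\omega$, which are used once. The attacker sees the whole codeword.

**Lemma 2.** *Fix constants $0<\rho<1$ and $0\le R<\log_2(1/\rho)$. There are maps $Pay_\omega:\{0,1\}^{\lfloor RD\rfloor}\to\mathbb R^D$ and $Rec_\omega:\mathbb R^D\to\{0,1\}^{\lfloor RD\rfloor}$, computable in time $D\cdot\mathrm{poly}(n)$, such that for every message $m$:*

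*(a) $y=Pay_\omega(m)$ has law $\mathcal N(0,I_D)$.*

*(b) For every function $A$, the point $u=A(y)$ satisfies*
$$\Pr_\omega\big[\|u-y\|\le\rho\sqrt D\text{ and }Rec_\omega(u)\ne m\big]\le e^{-\Omega(D)},$$
*uniformly in $m$ and $A$.*

*Proof.* Let $C=\ln(1/\rho)$. Choose $0<\eta<1$ with $(1-\eta)(C-6\eta)>R\ln2$, and take $\beta$ from (T2). Let $Z\sim\mathcal N(0,1)$, and choose $K$ with $\mathbb E\min(Z^2,K)>1-\eta$. Define the score
$$\psi(z,v)=\ln\left(\eta+\frac1\rho\exp\Big(\frac{\min(z^2,K)}2-\frac{(z-v)^2}{2\rho^2}\Big)\right).$$
It takes values in a fixed bounded interval. This prevents an attacker from gaining by concentrating its budget on a few coordinates. Dropping the term $\eta$ gives
$$\psi(z,v)\ge C+\frac{\min(z^2,K)}2-\frac{(z-v)^2}{2\rho^2}. \tag{2}$$
Bounding the minimum by $z^2$ gives, for every $v$,
$$\mathbb E\,e^{\psi(Z,v)}\le\eta+\int\frac{e^{-(z-v)^2/(2\rho^2)}}{\rho\sqrt{2\pi}}\,dz=1+\eta. \tag{3}$$

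*Encoding.* Let $h$ be a large constant, $G=\lfloor D/h\rfloor$ and $w=\lfloor h(C-5\eta)/\ln2\rfloor$. For large $h$ and $D$ we have $(1-\eta)Gw\ge RD$. So (T2) encodes $m$ into $Gw$ bits, which we cut into symbols $a_1,\dots,a_G\in\{0,1\}^w$.

The coins $\omega$ specify a uniform permutation of $[D]$. Its consecutive segments of length $h$ form ordered groups $I_1,\dots,I_G$ of coordinates. The coins also specify independent vectors $z_{i,a}\sim\mathcal N(0,I_h)$ for $i\le G$ and $a\in\{0,1\}^w$. The codeword $y$ equals $z_{i,a_i}$ on $I_i$. Any remaining coordinates are independent Gaussians taken from $\omega$.

*Decoding.* The score of a symbol $a$ in group $i$ is the sum of $\psi$ over corresponding coordinates of $z_{i,a}$ and $u|_{I_i}$. The decoder picks a symbol of highest score in each group, and then decodes the outer code.

*Analysis.* Given the permutation and the unused vectors $z_{i,a}$ with $a\ne a_i$, the codeword $y$ has law $\mathcal N(0,I_D)$. This proves (a). It also shows that the pair $(y,u)$, the permutation and the unused vectors are mutually independent.

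Except with probability $e^{-\Omega(D)}$, we have $\sum_j\min(y_j^2,K)\ge(1-2\eta)D$. Fix $(y,u)$ with this property and with $\|u-y\|\le\rho\sqrt D$. By (2),
$$\frac1D\sum_j\psi(y_j,u_j)\ge C-\eta .$$
A group is decoded correctly unless one of two failures occurs.

1. *The correct symbol scores below $h(C-2\eta)$.* The group is a uniform sample of $h$ coordinates, so by (T3) this has probability $e^{-\Omega(h)}$.
2. *Some wrong symbol scores at least $h(C-3\eta)$.* By (3) and Markov's inequality, for every permutation this has probability at most $2^w(1+\eta)^he^{-h(C-3\eta)}\le e^{-\eta h}$.

Take $h$ so large that both probabilities are at most $\beta/4$. A transposition changes the number of failures of the first kind by at most $2$, so (T3) applies to that number. Failures of the second kind are independent given the permutation. Hence, except with probability $e^{-\Omega(D)}$, each kind occurs in at most $\beta G/2$ groups. At most a $\beta$ fraction of the outer codeword is then wrong, and $m$ is recovered. ∎

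### 5.3 Sampling and Detection

Fix constants $0<\rho<\rho_0<1$ and $0\le R<\log_2(1/\rho)$, and a $\rho_0$-robust base scheme on $\mathbb R^b$. Choose $\rho_1$ and $R_1$ with $\rho<\rho_1<\rho_0$ and $R<R_1<\log_2(1/\rho_1)$. Put
$$\alpha=\frac13\Big(1-\frac{\rho^2}{\rho_1^2}\Big),\qquad \delta=\rho_0-\rho_1,\qquad \Gamma=\{v\in\delta\mathbb Z^b:\|v\|\le3\sqrt b\}.$$
The cubes of side $\delta$ centered at the points of $\Gamma$ have disjoint interiors and lie in a ball of radius $4\sqrt b$. By (T4), $|\Gamma|\le2^\ell$ for an integer $\ell$ with $b\le\ell=O(b)$.

Let $N$ be the least power of two above $3n\ell/\alpha^2$, and let $\mathbb F$ be the field with $N$ elements. For a string $\sigma$ of at most $3n$ bits, let $f_\sigma\in\mathbb F[X]$ be the polynomial with these bits as coefficients.

Assume $d\ge nNb$. Divide the first coordinates of $\mathbb R^d$ into $B=\lfloor d/b\rfloor$ *blocks* of length $b$. Let $D=d-Nb$, so that $D\ge(1-1/n)d$. We apply Lemma 2 with parameters $(\rho_1,R_1)$. Since $Rd\le R_1D$, its code carries $\lfloor Rd\rfloor$ bits after padding.

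**Setup.** The key has three independent parts.

- Independent base keys $k_a$, one for each $a\in\mathbb F$.
- A uniformly random injection $J:\mathbb F\to[B]$. The blocks $J(x)$ form the *header*, and the other $D$ coordinates form the *body*.
- A PRF $F$ with $n$-bit outputs. We obtain longer strings of coins by appending a counter to its input.

**Generation.** For a nonce $r\in\{0,1\}^n$ and a message $m$, define the point $S(r,m)$ as follows.

1. Compute the seed $\sigma=(r,F(0,r,m))$.
2. For each $x\in\mathbb F$, fill block $J(x)$ with $smp_0(k_{f_\sigma(x)})$, run on the coins $F(1,r,x)$.
3. Fill the body with $Pay_\omega(m)$, where $\omega=F(2,r)$.

The sampler outputs $S(r,m)$ for a uniformly random $r$.

**Detection.** On input $u$:

1. For each $x\in\mathbb F$, round block $J(x)$ of $u$ to the nearest point $v_x\in\delta\mathbb Z^b$. Let $L_x=\{a:det_0(k_a,v_x)=1\}$. If $|L_x|>\ell$, reset $L_x$ to $\emptyset$.
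2. List all seeds $\sigma\in\{0,1\}^{2n}$ such that $f_\sigma(x)\in L_x$ for at least $\alpha N$ values of $x$. This is possible by (T1), since $\alpha N>\sqrt{3n\ell N}$.
3. For each listed seed $(r,\mathit{tag})$, let $\omega=F(2,r)$, and obtain $m$ by applying $Rec_\omega$ to the body of $u$. Output $m$ if $\mathit{tag}=F(0,r,m)$ and $\|u-S(r,m)\|\le\rho\sqrt d$.

Definition 1 does not stop an attacker from making a block pass under wrong keys. The next lemma bounds the number of such keys for all relevant inputs at once.

**Lemma 3.** *W.o.p. over the base keys, every $v\in\Gamma$ is accepted by fewer than $\ell$ of them.*

*Proof.* Let $\nu=\max_v\Pr_k[det_0(k,v)=1]$. By soundness, $N\nu\le1/4$ for large $n$. The keys are independent, so the failure probability is at most $|\Gamma|\binom N\ell\nu^\ell\le(2N\nu)^\ell\le2^{-\ell}$. ∎

### 5.4 Security Against Removal

**Theorem 1.** *Let $0<\rho<\rho_0<1$ and $0\le R<\log_2(1/\rho)$ be constants. Suppose that PRFs and a $\rho_0$-robust base scheme exist. Then there is a polynomial $P$ such that, for every polynomial $d\ge P(n)$, the scheme of Section 5.3 is $\rho$-ideal with messages of $\lfloor Rd\rfloor$ bits. Its key has at most $P(n)$ bits, and sampling and detection take time at most $d\cdot P(n)$.*

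*Proof.* The key length, the cost of processing the header and the number of listed seeds are bounded by polynomials in $n$ that do not depend on $d$. Here we use $\log d\le n$. Each seed costs a further $d\cdot\mathrm{poly}(n)$ steps. This proves the efficiency claims.

Fix a ppt adversary and consider four games.

- $H_0$ is the real game.
- $H_1$ replaces $F$ by a random function and draws nonces without repetition.
- $H_2$ is $H_1$ with detection queries answered from the table of issued points, as in Definition 2.
- $H_3$ is $H_2$ with every header block replaced by a fresh Gaussian vector.

The games $H_0$ and $H_1$ are indistinguishable by PRF security and the birthday bound.

**From $H_2$ to the ideal game.** In $H_2$ only the sampler evaluates $F$, so all its coins are fresh and uniform. The base keys are used only through sampling oracles. A hybrid argument over the $N$ keys gives:

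> (∗) $H_2$ and $H_3$ are indistinguishable, even to a distinguisher that also receives $J$ and all the coins $\omega$.

In $H_3$, condition on $J$ and on the adversary's view up to a sampling query. By Lemma 2(a), the answer has law $\mathcal N(0,I_d)$. The answers to detection queries are functions of the view. Hence $H_3$ is the ideal game, and in it the view is independent of $J$.

**From $H_1$ to $H_2$.** Run both games on the same randomness. They coincide until the first query $u$ on which $det$ and the table disagree. By a union bound, it suffices to fix the index of a detection query, stop $H_2$ at that query $u$, and show that $det$ agrees with the table on $u$ w.o.p.

*No extra message.* Suppose step 3 outputs $m$ for the seed $(r,\mathit{tag})$. If the sampler has used the pair $(r,m)$, then $S(r,m)$ is an issued point, and the distance test puts $m$ in the table's answer.

Otherwise, the value $F(0,r,m)$ was read neither by the sampler nor in computing the candidate $(r,\mathit{tag},m)$. It therefore equals $\mathit{tag}$ with probability $2^{-n}$. There are polynomially many candidates, so this case has negligible probability.

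*No missing message.* By another union bound, fix the index of a sampling query. Let $s=S(r,m)$ be its answer, with seed $\sigma$ and payload coins $\omega$. Call a block *light* if $u-s$ has norm at most $\rho_1\sqrt b$ on it. We claim that w.o.p., if $s$ was issued before the query $u$ and $\|u-s\|\le\rho\sqrt d$, then:

1. every header block of $s$ has norm at most $2\sqrt b$;
2. at least $\alpha N$ header blocks are light;
3. $Rec_\omega$ returns $m$ on the body of $u$.

This implication can be tested efficiently from the view, $J$ and $\omega$. By (∗), it suffices to prove the claim in $H_3$. There, item 1 is a Gaussian tail bound.

For item 2, the number of blocks that are not light is at most
$$\frac{\rho^2d}{\rho_1^2b}=(1-3\alpha)\frac db\le(1-3\alpha)(B+1). \tag{4}$$
So at least $2\alpha B$ blocks are light. The set of light blocks is determined by the view, and is therefore independent of $J$. By (T3), item 2 fails with probability at most $e^{-2\alpha^2N}$.

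For item 3, fix all the randomness of $H_3$ except $\omega$. Then $m$ is fixed, and $u$ is a function of $Pay_\omega(m)$. The bodies of $u$ and $s$ are within $\rho\sqrt d\le\rho_1\sqrt D$ of each other, so Lemma 2(b) applies. This proves the claim.

Now return to $H_2$, and let $J(x)$ be a light header block. Rounding moves a block by at most $\delta\sqrt b/2$. Thus $v_x$ is within $\rho_0\sqrt b$ of block $J(x)$ of $s$, and $v_x\in\Gamma$ by item 1.

That block of $s$ is a sample under the key $k_{f_\sigma(x)}$, so w.o.p. this key accepts $v_x$. Otherwise, a reduction could guess $x$ and $a=f_\sigma(x)$, simulate $H_2$ with a sampling oracle for $k_a$, and output $v_x$, contradicting Definition 1. By Lemma 3 the list $L_x$ is not reset, so $f_\sigma(x)\in L_x$.

By item 2, step 2 lists $\sigma$. By item 3, step 3 recovers $m$. Both tests in that step pass, so $m$ is output.

Thus $det$ agrees with the table w.o.p., and all four games are indistinguishable. ∎

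**Corollary 1.** *Assume subexponential LPN as in Fact 1. The following schemes exist for every sufficiently large polynomial $d$, with the efficiency stated in Theorem 1.*

*(a) For all constants $0<\rho<1$ and $0\le R<\log_2(1/\rho)$, there is a $\rho$-ideal scheme with $\lfloor Rd\rfloor$-bit messages. For every $\epsilon>0$, no ppt $\epsilon$-adversary with adaptive access to both of its oracles has a non-negligible advantage over $\epsilon$-whitenoise.*

*(b) For all constants $0<\theta<\pi/2$ and $0\le R<\log_2(1/\sin\theta)$, there is a scheme with $\lfloor Rd\rfloor$-bit messages that satisfies Definition 2 with the distance test replaced by "$u\ne0$ and $\angle(u,s)\le\theta$".*

*Proof.* (a) Choose $p<1/2$ with $\sin(\pi p)>\rho$, and combine Fact 1, Lemma 1 and Theorem 1. The removal game can be run using only the two oracles, so we may analyze it in the ideal game. If $\epsilon\le\rho\sqrt d$, no adversary succeeds there. If $\epsilon>\rho\sqrt d$, whitenoise always succeeds, because its target is the only recorded point.

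(b) Choose $\rho$ with $\sin\theta<\rho<1$ and $R<\log_2(1/\rho)$, and take the scheme of (a). The new detector rejects $0$. It runs the old detector on $u'=\sqrt d\cos\theta\cdot u/\|u\|$, with the angle test in place of the distance test in step 3.

The argument against extra messages is unchanged. By (∗), w.o.p. every issued point has norm $(1+o(1))\sqrt d$. Then $\angle(u,s)\le\theta$ implies
$$\|u'-s\|^2\le(\sin^2\theta+o(1))d\le\rho^2d.$$
So the argument against missing messages applies to $u'$. ∎

By Proposition 1, the thresholds $1$ and $\log_2(1/\rho)$ in (a) are optimal. Part (b) raises the angular bound of [3] from about $54.7^\circ$ to any constant below $90^\circ$.

### 5.5 Attackers Who Know the Key

A rotation gives no protection once it is known. We now replace it by a superposition of codewords. Any point correlated with the superposition must remain correlated with one of the codewords.

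**Lemma 4.** *For every constant $0<\rho_0<1$ there is a constant $p<1/2$ such that a worst-case $p$-robust PRC yields a worst-case $\rho_0$-robust base scheme.*

*Proof.* Let $\xi=(1-\rho_0)/4$. Let $Y$ be a sum of $L$ independent uniform signs, divided by $\sqrt L$, and couple $Y$ with $Z\sim\mathcal N(0,1)$ by matching quantiles. By the central limit theorem, $Y\to Z$ almost surely as $L\to\infty$. Both have second moment $1$, so the convergence also holds in mean square. Fix a constant $L$ with $\mathbb E(Y-Z)^2<\xi^2$.

The sampler draws codewords $c^1,\dots,c^L$ and sets $y=L^{-1/2}\sum_ic^i$. It draws each $s_j$ independently from the law of $Z$ given $Y=y_j$.

The detector accepts $u$ if $Dec$ accepts one of the strings $\mathrm{sign}(u-t\mathbf 1)$ with $t\in\mathbb R$. There are at most $b+1$ such strings, so the detector is efficient and sound.

With uniform strings in place of the codewords, $s$ is exactly Gaussian. This proves indistinguishability. In that case Bernstein's inequality also gives, w.o.p.,
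$$\|s-y\|\le\xi\sqrt b,\qquad \|y\|\ge(1-\xi)\sqrt b. \tag{5}$$
These inequalities can be tested without the key, so they hold w.o.p. for real codewords too.

Assume (5), and let $\|u-s\|\le\rho_0\sqrt b$. Then $\|u-y\|\le(1-3\xi)\sqrt b\le(1-2\xi)\|y\|$. So $u\neq0$, and the angle between $u$ and $y$ is acute with sine at most $1-2\xi$. Its cosine is therefore at least $2\xi$.

Rescale $u$ to norm $\sqrt b$, which does not change the set of tested strings. Then $\langle u,y\rangle\ge2\xi(1-\xi)b\ge\xi b$. Hence some $c=c^i$ satisfies $\langle u,c\rangle\ge\gamma b$, where $\gamma=\xi/\sqrt L$.

Let $K=1/(2\gamma)$, and let $\bar u$ be $u$ with each coordinate clipped to $[-K,K]$. We have
$$|u_j-\bar u_j|\le\frac{u_j^2}{4K},\qquad \bar u_j=\frac12\int_{-K}^K\mathrm{sign}(u_j-t)\,dt .$$
The inequality gives $\langle\bar u,c\rangle\ge\gamma b/2$. The identity then gives a value $t$ with
$$\langle\mathrm{sign}(u-t\mathbf1),c\rangle\ge\frac{\langle\bar u,c\rangle}K\ge\gamma^2b .$$
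This string is within Hamming distance $pb$ of $c$, for $p=(1-\gamma^2)/2$. W.o.p. the decoder accepts all strings that close to any of $c^1,\dots,c^L$, and then every such $u$ is accepted. ∎

Suitable PRCs follow from the *permuted codes conjecture* of Christ, Golowich, Gunn, Moitra and Wichs [7, Conjecture 3.1]. Take a linear code over $\mathbb F_q$ whose length and alphabet size are polynomial in $n$ and whose dual distance is $n^{\Omega(1)}$. Fix a secret random permutation of the positions, and an independent secret random permutation of the alphabet at each position. A sample is a permuted random codeword in which each symbol is independently replaced by a uniform one with constant probability. The conjecture states that polynomially many samples are pseudorandom.

The next lemma uses the construction of [7]. We include the calculation for the binary form that we need.

**Lemma 5.** *Under this conjecture, worst-case $p$-robust PRCs exist for every constant $p<1/2$.*

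*Proof.* Fix $p<p'<1/2$ and put $\zeta=(1-p/p')/3$. Let $H<1$ be the binary entropy of $p'$, and let $q=2^j$ be the least power of two above $n$. Use the Reed–Solomon code of length $q$ and dimension $\kappa=\lceil q^{(1-H)/2}\rceil$, whose dual distance is $\kappa+1$. The encoder outputs a sample with noise rate $\zeta$, writing each symbol in $j$ bits. This is pseudorandom by the conjecture.

At each position, the decoder lists the at most $q^H$ symbols within Hamming distance $p'j$ of the received bits, and undoes the permutations. It accepts if some codeword meets at least $\zeta q$ of these lists. This is decidable by (T1), since $\zeta q>\sqrt{\kappa q^{1+H}}$ for large $q$.

Any corruption of at most a $p$ fraction of the bits leaves at least $3\zeta q$ positions within distance $p'j$. W.o.p. the encoder replaced at most $2\zeta q$ symbols, and then every such corruption is accepted.

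For a fixed input, the lists are independent uniformly random subsets of $\mathbb F_q$ of a fixed size at most $q^H$. The acceptance probability is thus at most $q^\kappa2^qq^{-(1-H)\zeta q}$, which is negligible. ∎

**Theorem 2.** *Let $0<\rho<\rho_0<1$. Suppose that PRFs and a worst-case $\rho_0$-robust base scheme exist. Then there is a $\rho$-ideal scheme with $n$-bit messages, with dimensions and efficiency as in Theorem 1, that has the following further property. W.o.p. over the key $k$ and the sampler's coins $r$,*
$$m\in det(k,u)\quad\text{for all }m\text{ and all }u\text{ with }\|u-smp(k,m;r)\|\le\rho\sqrt d .$$
*Under the permuted codes conjecture, such a scheme exists for every constant $\rho<1$.*

*Proof.* We modify Section 5.3 by repeating the header throughout the latent. Group the first $TN$ blocks into $T=\lfloor B/N\rfloor\ge n$ *runs*, and index the blocks of each run by $\mathbb F$. In the key, replace $J$ by a uniform string $z$ as long as the coins of $smp_0$.

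The seed is now $\sigma=(r,F(0,r,m),m)$. Block $x$ of run $i$ is $smp_0(k_{f_\sigma(x)})$, run on the coins $F(1,r,i,x)\oplus z$. The remaining coordinates are Gaussians drawn with the coins $F(2,r)$.

The detector performs steps 1 and 2 on every run, for seeds of $3n$ bits. It keeps the seeds that are listed in at least $\alpha T$ runs, and applies the two tests of step 3 to them. At most $\mathrm{poly}(n)/\alpha$ seeds are kept, so the total time is $d\cdot\mathrm{poly}(n)$.

For every function $F$, each string $F(1,r,i,x)\oplus z$ is uniform and independent of the base keys. We need $z$ here because worst-case robustness need not be efficiently testable, so it need not survive the use of pseudorandom coins.

Take a union bound over $i$, $x$ and $a$. W.o.p., every sample $smp_0(k_a)$ on these coins has norm at most $2\sqrt b$, and $k_a$ accepts the whole ball of radius $\rho_0\sqrt b$ around it. The norm bound follows from indistinguishability. Assume this event and that of Lemma 3. Neither depends on $m$ or $u$.

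Let $u$ be within $\rho\sqrt d$ of the sample for $m$. As in (4), at most $(1-3\alpha)(T+1)N$ blocks are not light. So at least $2\alpha TN$ blocks in the runs are light. It follows that at least $\alpha T$ runs contain at least $\alpha N$ light blocks each.

For every light block, $v_x\in\Gamma$ and $f_\sigma(x)\in L_x$, as in the proof of Theorem 1. Each of those runs therefore lists $\sigma$, and $m$ is output. This proves the displayed property.

To see that the scheme is $\rho$-ideal, use the games $H_0,\dots,H_3$ again. The property just proved also holds for a random $F$, and it excludes missing messages. The other steps are unchanged. The last sentence of the theorem follows from Lemmas 4 and 5. ∎

## 6 Performance Analysis

The table compares the guarantees. Running times omit factors polynomial in $n$.

| Scheme | Attacker's access | Removal guarantee | Time |
|---|---|---|---|
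| Boundary hiding [1] | Sampler | Relative to whitenoise (see Proposition 2) | $d^2$ |
| Lee and Chang [2] | Sampler, batched detector | Relative to whitenoise with $\sqrt2$ times the budget | At least $d^2$ |
| Lee and Chang [3] | Sampler, adaptive detector | $\rho<\min(\sin\pi\tau,\sqrt{2/3})$ | At least $d^2$ |
| Corollary 1 | Sampler, adaptive detector | Every $\rho<1$, at every rate below $\log_2(1/\rho)$ | $d$ |
| Theorem 2 | Key, unbounded time | Every $\rho<1$, with $n$-bit messages | $d$ |

**Payload.** The optimal rate is $1$ bit per coordinate at $\rho=0.5$, and about $0.15$ bits at $\rho=0.9$.

**False alarm.** For every key, the set accepted by the scheme of Theorem 1 lies in a union of at most $2^{n+Rd}$ balls of radius $\rho\sqrt d$. By (T4), the part of such a ball with $\|u\|^2\ge(1-\eta)d$ has Gaussian measure at most $(\rho^2e^\eta)^{d/2}$. The region $\|u\|^2<(1-\eta)d$ has measure $e^{-\Omega(d)}$. Taking $\eta$ small shows that the false alarm probability, as defined in [1], is $e^{-\Omega(d)}$.

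## 7 Discussion

### 7.1 Adversary with Stronger Capability

A $\rho$-ideal scheme, restricted to one message, gives a $\rho$-robust base scheme. Theorem 1 therefore shows that, given PRFs, adaptive detector access does not lower the supremum of achievable radii, even when a payload of optimal rate is required.

Theorem 2 protects against removal by an attacker who holds the key. Such an attacker can of course create new watermarked points. We do not know whether the rate $\log_2(1/\rho)$ can be attained efficiently in that setting.

### 7.2 Scalability

For every constant $\gamma>0$, taking $d$ to be a large enough power of $n$ gives a key of size $d^\gamma$ and running time $d^{1+\gamma}$. This answers the scalability question of [1] asymptotically.

The construction requires $d\ge nNb=\Theta(n^2b^2)$, and the constants in Lemma 2 are large near the optimal rate. We have run no experiments and do not claim useful parameters at the dimensions of current Stable Diffusion models. As in [1–3], the guarantees concern distortion of the latent, and do not directly bound distortion in pixel space.

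## 8 Related Works

### 8.1 Watermark Removal Attacks and Defenses

The closest work is that of Lee and Chang [3]. They reconstruct the issued latent from a seed and test the distance to it, which makes detector queries simulatable. Our step 3 and the passage from $H_1$ to $H_2$ follow this approach. It goes back to the ideal PRCs of Alrabiah et al. [6] and to Fujisaki and Okamoto [16]. A nonce that selects one-time randomness for the rest of the latent also appears in [2]. The scheme in Lemma 1 is that of [1], used here on small blocks. Francati et al. [18] prove an analogue of Proposition 1(a) for symbol errors.

### 8.2 Codes for Adversarial Channels

Christ and Gunn [4] introduced the use of a short PRC-encoded seed to protect a long payload, and [6] encodes a bit by a choice between two independent keys. Lu, Silbak and Wichs [8] obtain binary PRCs of optimal rate for Hamming error rates below $1/4$, where decoding is unique.

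Secret permutations against bounded channels are due to Lipton [15]. Guruswami and Smith [14] hide Reed–Solomon encoded control information in random blocks. Lemma 2 is a concatenated code in the manner of Forney [19], and its rate is the classical value for a Gaussian jammer who sees the codeword (see [13]). Approximating a Gaussian input by a sum of binary codewords, as in Lemma 4, is known from coding for the Gaussian channel [17].

Our contribution is to attain this rate, at every radius below $\sqrt d$, with an efficient scheme that remains undetectable under polynomially many adaptive queries.

## 9 Conclusion

Under subexponential LPN, an undetectable latent watermark can carry any rate below $\log_2(1/\rho)$ through adversarial distortion $\rho\sqrt d$, for every $\rho<1$. A single attack that makes no queries rules out anything better, and adaptive access to the sampler and the detector does not lower this limit. With PRCs that correct worst-case errors, the same radius is attainable for short messages even when the attacker knows the key.
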